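# The Limits of Overbooking in Car-Sharing Systems with Reservation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the homogeneous car-sharing model of Fricker and Bourdais, a parking space is blocked during the whole trip, so the capacity $K$ of a station must grow linearly with the traffic $a=\lambda/\mu$. We determine how far overbooking can improve this. Trips are exponential, the operator may refuse requests by any non-anticipating rule, and a driver who finds her destination full waits there. At most a proportion $\delta$ of the requests may be lost, and at most a proportion $\varepsilon$ may end at a full station. For large systems, as $a\to\infty$ and $\delta,\varepsilon\to0$ with $\ln(1/\varepsilon)=o(a)$, we find the order of the minimal capacity. We also find its exact asymptotics whenever it is large compared with $1/\delta$, in particular when $a\delta^2\to\infty$. The lower bound holds for every policy and fleet size, and a threshold policy matches it. Two transitions appear, at traffic $K^2$ and $K^3$. If $a=K^\gamma$ and $\varepsilon=K^{-\kappa}$, the optimal loss is of order $1/K$ for $\gamma\le2$. It is equivalent to $\min(\kappa,\gamma-2)\ln K/K$ for $2<\gamma<3$, and to $\kappa\ln K/K$, the value without reservation, for $\gamma\ge3$.

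## I. Introduction

### A. Context

A reservation promises the user of a one-way car-sharing system that she can park at her destination. In the model of Fricker and Bourdais [1], the operator keeps this promise by refusing a trip when the cars parked at the destination and those heading there already add up to the capacity $K$.

This rule is expensive in heavy traffic. Let $a$ be the mean number of requests made at a station during a mean trip time. By Little's law, serving a proportion $1-\delta$ of them requires $K\ge(1-\delta)a$, whatever the fleet size. Yet many cars leave a station while one driver is on her way to it. The operator could therefore grant more reservations than there are spaces, at the price of a small probability $\varepsilon$ that a reservation fails. We ask how much capacity the best such policy needs.

### B. Related works

The mean-field equilibrium under strict reservation is studied in [1] and [2]. In [1], its performance is shown to agree to first order with that of bike sharing [5] in light traffic, and to collapse in heavy traffic. Fricker and Mohamed [3] treat the reservation of both the car and the space.

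Fayolle and Fricker [4] analyze the dynamics without capacity constraint, where the equilibrium number of cars at a station is geometric. In our terms this is the policy that accepts every feasible request, and it needs a capacity equivalent to $\ln(1/\varepsilon)/\delta$. In all these works the reservation rule is fixed.

Overbooking of parking spaces is considered by Kaspi, Raviv, Tzur and Galili [6]. They simulate an overbooking policy on data from real systems and compare it with bounds computed by mathematical programming. We know of no previous scaling law for this problem.

The closest idea comes from inventory theory. Stolyar and Wang [7] show that, with exponential lead times, reacting strongly to the stock on hand reduces its fluctuations below the square root of the demand. Our policy exploits the same effect. Their system is a single open stock with an unrestricted ordering rate and an average cost. Here the network is closed, every action loses a user, and the criterion is a rare event. The cube root below comes from the classical competition between a random walk and a parabolic drift [8].

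### C. Outline of the paper

Put $L=\ln(1/\varepsilon)$ and $h=\max(0,\ln(a\delta^2))$, and define

$$\Phi=\frac{\min(L,h)}{\delta}+\min_{\theta\ge\delta}\left\{\frac{(L-h)^+}{\theta}+\frac a2(\theta-\delta)^2\right\}.\tag{1}$$

Let $a\to\infty$ and $\delta,\varepsilon\to0$ with $L=o(a)$. We prove that the minimal capacity in a large system is of order $\Phi+1/\delta$, and that it is equivalent to $\Phi$ when $\delta\Phi\to\infty$.

The two terms of (1) have different origins. Up to the level $h/\delta$, cars accumulate at a station so often that the operator cannot afford to react. Above this level it can stop all reservations to the station. The cars already on the road keep arriving, however, and the second term is the room needed to absorb them.

Three regimes result: $L/\delta$, where reservation brings nothing; $\ln(a\delta^2)/\delta$, where additional reliability is free to first order; and $\frac32(aL^2)^{1/3}$. Their ranges are given in Corollary 1.

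Section II describes the model. Section III proves the lower bound. Section IV constructs the matching policy and bounds its steady state, without assuming that the mean-field dynamics converges to an equilibrium. Section V derives the performance results and Section VI concludes.

## II. Stochastic Model

### A. Main Notations

The time unit is the mean trip time, so $\mu=1$.

| Symbol | Meaning |
|---|---|
| $N$, $M$ | Numbers of stations and of cars |
| $K$ | Capacity of a station |
| $a=\lambda/\mu$ | Rate of requests at a station |
| $V_i(t)$ | Number of cars present at station $i$ |
| $R_i(t)$ | Number of cars travelling to station $i$ |
| $U$, $F$ | Proportions of lost requests and of failed reservations |
| $\delta$, $\varepsilon$ | Targets for $U$ and $F$ |
| $H$, $\ell$ | $\min(L,h)$ and $(L-h)^+$, so that $H+\ell=L$ |
| $G$ | Second term of (1), so that $\Phi=H/\delta+G$ |

### B. Model description

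There are $N\ge2$ stations of capacity $K\ge1$. Initially no trip is in progress. For each ordered pair $(i,j)$, including $i=j$, requests for a trip from $i$ to $j$ form a Poisson process of rate $a/N$. Each request carries an exponential duration of mean $1$. All these variables are independent.

If $V_i=0$, the request is lost. Otherwise the operator either refuses it, and it is lost, or accepts it. Acceptance decreases $V_i$ and increases $R_j$ by one. At the end of the trip, $R_j$ decreases and $V_j$ increases by one.

The reservation *fails* if $V_j\ge K$ just before the car arrives. The driver then waits for a space, and her car is counted in $V_j$.

A *policy* may use the origin and destination of the request, the whole past of the system, and independent randomization. It does not know future requests, and it learns the duration of a trip only when the trip ends. The rule of [1] is the policy that accepts when $V_j+R_j<K$.

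### C. Choice of the metric

**Definition 1 (Minimal Capacity).** Let

$$U=\limsup_{T\to\infty}\frac{\mathbb E[\text{lost requests in }[0,T]]}{aNT},\qquad F=\limsup_{T\to\infty}\frac{\mathbb E[\text{failures in }[0,T]]}{aNT}.$$

The minimal capacity $K^*(a,\delta,\varepsilon)$ is the least $K$ such that, for all large $N$, some fleet size and some policy give $U\le\delta$ and $F\le\varepsilon$.

Throughout, we consider a sequence of parameters such that

$$a\to\infty,\qquad\delta\to0,\qquad\varepsilon\to0,\qquad L=o(a).\tag{2}$$

By extracting subsequences, it will be enough to treat two cases:

- **Case 1:** $a\delta^2\to\infty$.
- **Case 2:** $a\delta^2$ is bounded.

We fix $\eta\in(0,1/12]$. Inequalities are asserted far enough along the sequence. The positive constants $c$ and $C$ may change from line to line. They depend only on $\eta$ and, in Case 2, on $\sup a\delta^2$.

**Property 1.** *Let $\theta_*$ be the minimizer in (1) and $t_*=\theta_*-\delta$. Then $\theta_*\to0$ and*

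$$\ell=a\theta_*^2t_*,\qquad G=a\theta_*t_*+\tfrac12at_*^2\le\min\left(\ell/\delta,\ \tfrac32(a\ell^2)^{1/3}\right).\tag{3}$$

*If $\ell=o(a\delta^3)$, then $G=(1+o(1))\ell/\delta$. If $a\delta^3=o(\ell)$, then $G\sim\frac32(a\ell^2)^{1/3}$. In Case 2, $\ell\to\infty$ and $\delta+a^{-1/2}=o(\theta_*)$.*

*Proof.* The function to minimize is convex, and setting its derivative to zero gives the equalities. The choices $\theta=\delta$ and $\theta=\delta+(\ell/a)^{1/3}$ give the inequality.

The first equality implies $t_*^3\le\ell/a\le\theta_*^3$. This proves $\theta_*\to0$, and also the last assertion since $h$ is bounded in Case 2. If $\ell=o(a\delta^3)$, then $t_*=o(\delta)$. If $a\delta^3=o(\ell)$, then $t_*\sim\theta_*\sim(\ell/a)^{1/3}$. ∎

## III. A Lower Bound for All Policies

In this section $N$, $M$ and the policy are arbitrary, subject to $U\le\delta$ and $F\le\varepsilon$. All estimates are uniform in them.

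The proof has two main steps. First, a station reaches a level close to $H/\delta$ much more often than the operator can reduce the flow towards it. Second, the cars already travelling can then raise it by about $G$, whatever the operator does.

### A. A Typical Station

Choose a station uniformly and a time uniformly in $[0,T]$, independently of the system. Take this time as the new origin, and write $(V(t),R(t))$ for the state of the station. We let $T\to\infty$ first and omit the errors that vanish in this limit.

Call *offers* the requests whose destination is this station. Give each lost offer a fictitious trip with its own duration, and let $R^0(t)\ge R(t)$ count the real and fictitious trips in progress. Since $R^0$ is an $M/M/\infty$ queue, and since decisions ignore durations,

$$R^0(t)\text{ is Poisson with mean }a,\qquad\mathbb E[R^0(t)-R(t)]\le a\delta.\tag{4}$$

The mean number of offers lost during $(0,t]$ is at most $a\delta t$. The same bound holds for the fictitious trips that end during $(0,t]$.

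Failures have intensity $R\,\mathbf 1_{\{V\ge K\}}$. Hence, for every fixed $t$,

$$\mathbb P\big(V(t)\ge K,\ R(t)\ge a/2\big)\le2\varepsilon.\tag{5}$$

We also use a classical estimate. If $X$ is Poisson or binomial with variance $\sigma^2\to\infty$, and $0\le z=o(\sigma)$, then for either sign

$$\mathbb P\big(\pm(X-\mathbb EX)\ge z\sigma\big)\ge c\,e^{-(1+\eta)z^2/2}.\tag{6}$$

It follows from Stirling's formula by summing over the first $\lfloor\sigma\rfloor$ values of the tail.

### B. Growth Before the Operator Reacts

**Property 2.** *In Case 1, let $t_1=H/(a\delta^2)$ and $r_1=\lceil a(1-(1+4\eta)\delta)\rceil$. Then*

$$\mathbb P\big(V(t_1)\ge(1-6\eta)H/\delta,\ R(t_1)\ge r_1\big)\ge c\,e^{-(1-\eta)H}.$$

*Proof.* Put $r_0=a(1-(1+2\eta)\delta)$. By (4) and the inequalities of Markov and Chebyshev,

$$\mathbb P(R(0)\ge r_0)\ge1-\frac1{1+\eta}-\frac1{\eta^2a\delta^2}\ge\frac\eta2.$$

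Let $\mathcal D$ be the event that $R(0)\ge r_0$ and that $R$ falls below $r_1$ by time $t_1$. Write

$$R(t)=R(0)+\int_0^t(a-R(u))\,du+\mathcal M(t)-D(t).$$

Here $D$ counts the lost offers, and $\mathcal M$ is a martingale with $\mathbb E\mathcal M(t)^2\le2at$.

The integrand is positive while $R<r_0$. On $\mathcal D$, the last descent from $r_0$ before $R$ falls below $r_1$ therefore forces

$$D(t_1)+2\sup_{t\le t_1}|\mathcal M(t)|\ge r_0-r_1\ge\eta a\delta.$$

By the inequalities of Markov and Doob,

$$\mathbb P(\mathcal D)\le\frac{2t_1}\eta+\frac{32t_1}{\eta^2a\delta^2}\le\frac3\eta He^{-h}.\tag{7}$$

Cars arrive with intensity $R$. Thin these arrivals when $R\ge r_1$ and add points otherwise, so as to obtain a Poisson process of rate $r_1$. This process and the process of requests originating at the station are Poisson for the same filtration and have no common jump. They are thus independent of each other and of the past at time $0$.

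Let $X$ and $Y$ be their counts in $(0,t_1]$. Both variances are equivalent to $at_1=H/\delta^2$. By (6), the event

$$R(0)\ge r_0,\qquad X\ge r_1t_1+(1-\eta)a\delta t_1,\qquad Y\le at_1-(1-\eta)a\delta t_1$$

has probability at least $ce^{-(1-\eta)H}$. Since $h\ge H\to\infty$, the bound (7) is negligible in comparison.

On this event and outside $\mathcal D$, every point counted by $X$ is a real arrival. Hence $V(t_1)\ge X-Y\ge(1-6\eta)a\delta t_1$, and $R(t_1)\ge r_1$. ∎

### C. Growth That No Reaction Prevents

**Property 3.** *Suppose $\ell\ge1$, and put $r_2=\lceil a(1-\delta-4\eta\theta_*)\rceil$. Condition on any past up to time $t$ for which $R(t)\ge r_2$. Then, with probability at least $ce^{-(1-\eta)\ell}$,*

$$V(t+t_*)\ge V(t)+(1-6\eta)G\qquad\text{and}\qquad R(t+t_*)\ge a/2.$$

*Proof.* Select $r_2$ trips in progress towards the station, and let $X$ count those that end within time $t_*$. This variable is binomial, with

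$$\mathbb EX=r_2(1-e^{-t_*})\ge at_*(1-\delta-4\eta\theta_*-t_*/2).$$

The number $Y$ of requests originating at the station during the same period is Poisson with mean $at_*$, and independent of $X$. Both variances are equivalent to $at_*=\ell/\theta_*^2\to\infty$. By (6), the event

$$X\ge\mathbb EX+(1-\eta)a\theta_*t_*,\qquad Y\le at_*-(1-\eta)a\theta_*t_*$$

has probability at least $ce^{-(1-\eta)\ell}$. We may also require $X\le a/4$, because $\mathbb P(X>a/4)\le e^{2at_*-a/4}$, while $t_*\to0$ and $\ell=o(a)$.

At least $a/2$ of the selected trips are then still in progress. Moreover, by (3),

$$V(t+t_*)-V(t)\ge X-Y\ge at_*\big(\theta_*+t_*/2-6\eta\theta_*\big)\ge(1-6\eta)G.\qquad∎$$

### D. The Capacity Bound

**Theorem 1.** *Assume (2). Uniformly in $N\ge2$, in the fleet size and in the policy, the targets $U\le\delta$ and $F\le\varepsilon$ require $K\ge(1-o(1))\Phi$ in Case 1 and $K\ge(1-o(1))G$ in Case 2. They also require $K>1/(40\delta)$ far enough along the sequence.*

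*Proof.* Consider Case 1 with $\ell\ge1$. Since $r_1\ge r_2$, Properties 2 and 3 give

$$\mathbb P\big(V(t_1+t_*)\ge(1-6\eta)\Phi,\ R(t_1+t_*)\ge a/2\big)\ge c\,\varepsilon^{1-\eta}>2\varepsilon.$$

By (5), $K>(1-6\eta)\Phi$. If $\ell<1$, then $G\le1/\delta=o(\Phi)$ and Property 2 suffices.

In Case 2, (4) and Property 1 give $\mathbb P(R(0)\ge r_2)\to1$. Property 3 and (5) then yield $K>(1-6\eta)G$. As $\eta$ is arbitrary, the first assertion follows.

For the second, take $t=1/(400a\delta^2)$. Let $X$ count the real and fictitious trips ending at the station in $(0,t]$. Let $Y$ count the requests originating there in the same period. Both have mean $at$, and the requests counted in both have mean number at most $at/N\le at/2$.

So $X-Y$ is the difference of two independent Poisson variables with a common mean of at least $at/2\to\infty$. By the central limit theorem, $\mathbb P(X-Y\ge\sqrt{at})\ge0.15$.

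The fictitious trips contribute more than $\sqrt{at}/2$ to $X$ with probability at most $2\delta\sqrt{at}=0.1$. Hence $V(t)\ge\sqrt{at}/2=1/(40\delta)$ with probability at least $0.05$. Since $\mathbb P(R(t)\ge a/2)\to1$ by (4), inequality (5) concludes the proof. ∎

## IV. Steady-State Behavior of a Threshold Policy

In a closed network, protecting one station keeps cars at the others. If too many destinations are refused at once, departures slow down everywhere and more stations fill up. Our policy prevents this by giving each threshold a budget of refusals. We then show, one threshold after another, that the budgets are never exceeded in the large-system limit.

### A. The Policy and the Empirical Measure Process

Set

$$w=\eta\delta,\qquad s=a(1-\delta)+2/\delta,\qquad M=\lfloor sN\rfloor,\qquad\xi=\max(a\delta^2,8).$$

Let $\Lambda\ge1$ be a large constant, chosen below. For $k\ge0$, define refusal probabilities, budgets and thresholds by

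$$q_k=\min(1,64^k\xi\delta),\qquad w_k=2^{-k-2}w,$$

$$b_0=\frac{(1+6\eta)H+\Lambda}\delta,\qquad b_{k+1}=b_k+\frac{\Lambda}{2^k\delta}.$$

Let $n$ be the first index with $q_n=1$. We add a safety threshold $b_\infty=2s/w$.

Let $Y^N_{v,r}(t)$ be the proportion of stations in state $(v,r)$. For a probability $y$ on $\mathbb N^2$, put $x_k(y)=\sum_{v\ge b_k,\,r}y_{v,r}$. When $Y^N=y$, a request whose destination holds $v$ cars is refused with probability

$$p(v,y)=\max\left(\mathbf 1_{\{v\ge b_\infty\}},\ \max_{k\le n}\mathbf 1_{\{v\ge b_k\}}\min\Big(q_k,\frac{w_k}{x_k(y)}\Big)\right),\tag{8}$$

with the convention $w_k/0=\infty$.

The process $Y^N$ is a finite Markov chain. Its values lie in the set $\mathcal Y$ of probabilities with $\sum(v+r)y_{v,r}\le s$, which is compact for total variation. Define

$$\alpha(y)=\sum_{v\ge1,\,r}y_{v,r},\qquad\beta(y)=1-\sum_{v,r}p(v,y)\,y_{v,r}.$$

These functions and $p(v,\cdot)$ are continuous on $\mathcal Y$. The budgets ensure that

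$$\beta(y)\ge1-\sum_kw_k-s/b_\infty\ge1-w\qquad\text{for all }y\in\mathcal Y.\tag{9}$$

From any initial state, long-run averages are given by some invariant measure of $Y^N$. Under this measure,

$$aU=a-\mathbb E\sum_{v,r}rY^N_{v,r},\qquad aF=\mathbb E\sum_{v\ge K,\,r}rY^N_{v,r}.\tag{10}$$

### B. Dynamical System

Let $\mathcal L_y$ be the generator on $\mathbb N^2$ with the following jumps from $(v,r)$:

- to $(v,r+1)$ at rate $a\alpha(y)(1-p(v,y))$;
- to $(v+1,r-1)$ at rate $r$;
- to $(v-1,r)$ at rate $a\beta(y)\mathbf 1_{\{v\ge1\}}$.

**Property 4.** *Fix all parameters except $N$. Any sequence of stationary versions $(Y^N(t))_{t\in\mathbb R}$ is tight. Each limit is a stationary process in $\mathcal Y$ whose paths solve $\dot y=y\mathcal L_y$ coordinatewise. Along a convergent subsequence, the expectations in (10) converge to those of the limit. Moreover, almost surely,*

$$\sum(v+r)\,y_{v,r}(0)=s\qquad\text{and}\qquad\sum(v+r)^2y_{v,r}(0)<\infty.$$

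*Proof.* Each coordinate of $Y^N$ has jumps $O(1/N)$ and bounded drift $(Y^N\mathcal L_{Y^N})_{v,r}+O(1/N)$. Its martingale part has variance $O(1/N)$ on bounded intervals. Compactness of $\mathcal Y$ and continuity of the drift give tightness and the equation, as usual [9].

Now consider a uniformly chosen station in steady state. Its component $R$ is stochastically dominated by a Poisson variable of mean $a$. The sum $V+R$ increases at rate at most $a$, and only when $V<b_\infty$. By (9), when $V\ge1$ and $N\ge3$, it decreases at rate at least $a(1-w-1/N)\ge a/2$.

Balancing the crossings between $j$ and $j+1$, and adding the case $V=0$, we get

$$\mathbb P(V+R=j+1)\le3\,\mathbb P(R>j-b_\infty).$$

All moments of $V+R$ are thus bounded uniformly in $N$. The remaining assertions follow by uniform integrability. ∎

### C. Probabilistic Interpretation of the ODE

Fix a path $(y(t))_{t\in\mathbb R}$ of such a limit. A nonnegative solution of the forward equations dominates the minimal one [10], and the chain with generator $\mathcal L_{y(t)}$ does not explode. So $y(t)$ is the law at time $t$ of this chain, which we denote by $(V(t),R(t))$.

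We realize the chain with two independent Poisson processes.

- *Offers* have intensity $a\alpha(y(t))$. Each carries an exponential duration and a uniform mark in $[0,1]$. It is accepted if its mark exceeds $p(V(t-),y(t))$.
- *Pick-ups* have intensity $a\beta(y(t))$. Each removes a car if there is one.

To obtain this realization on the whole time axis, start from the law $y(-T)$ and take a weak limit as $T\to\infty$. Offers and pick-ups after any time $u$ are independent of the history up to $u$, including the durations of earlier offers.

Write $\bar V(t)$ and $\bar R(t)$ for the means, and put

$$m(t)=\int_0^\infty a\alpha(y(t-u))\,e^{-u}\,du\le a.$$

The number $R^0(t)\ge R(t)$ of offers in progress, accepted or not, is Poisson with mean $m(t)$. Their end times form a Poisson process of intensity $m(t)$; see [11]. By (9),

$$m(t)\le\bar R(t)+aw\le s-\bar V(t)+aw.\tag{11}$$

We compare $V$ with an $M/M/1$ queue. Put $B=a(1-w)$, and suppose that $m\le A$ on an interval $(u,t]$. Add points to the end times of the offers to get a Poisson process of rate $A$, and thin the pick-ups to rate $B$. Extend both processes to $\mathbb R$ if necessary.

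Let $W(u,t)$ be the difference of their counts in $(u,t]$, and let $Q(t)=\sup_{u'\le t}W(u',t)$. Then

$$V(t)\le\max\big(V(u)+W(u,t),\ Q(t)\big).\tag{12}$$

If $A<B$, then $Q(t)$ is geometric with ratio $A/B$. If in addition $m\le A$ on $(-\infty,t]$, letting $u\to-\infty$ gives $V(t)\le Q(t)$, because $\bar V\le s$.

**Property 5.** *For all $t$, $\bar V(t)\le4/\delta$. Moreover, $\mathbb P(V(t)\ge b)\le\pi(b)$, where*

$$\pi(b)=e^{-(1-3\eta)\delta b}\ \text{ in Case 1},\qquad\pi(b)=1\ \text{ in Case 2}.$$

*Proof.* While $\bar V\ge2/\delta$, (11) allows the choice $A=a(1-\delta+w)$. For this choice, $\mathbb EQ\le1/(\delta-2w)\le2/\delta$.

Suppose $\bar V(t)>2/\delta$. There is a last time $u<t$ at which the continuous function $\bar V$ equals $2/\delta$, since otherwise $V(t)\le Q(t)$. By (12), $V(t)\le V(u)+Q(t)$, which proves the first bound.

In Case 1, (11) gives $m\le a(1-(1-2\eta)\delta)$ at all times. With this value of $A$, we have $V\le Q$ and $A/B\le1-(1-3\eta)\delta$. ∎

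From now on, $A=a(1-(1-2\eta)\delta)$ in Case 1 and $A=a$ in Case 2. In both cases $m\le A$ at all times.

### D. Lost Requests

**Property 6.** *Every limit point of $U$ as $N\to\infty$ is strictly smaller than $\delta$.*

*Proof.* Fix the path $y$ and times $u<t$. The rule (8) does not look at $R$. Hence $V(t)$ is determined by the history up to $u$, the later pick-ups, and the later offers that end by time $t$. It is therefore independent of the offers made after $u$ that are still in progress at $t$.

Letting $u\to-\infty$, we obtain

$$\mathbb E[V(t)R(t)]\le\mathbb E[V(t)R^0(t)]=\bar V(t)\,m(t).$$

With (9) and (11), this gives

$$\frac d{dt}\mathbb EV^2=\mathbb E[R(2V+1)]-a\beta\,\mathbb E[(2V-1)\mathbf 1_{\{V\ge1\}}]\le2a-2\bar V\,(a-\bar R-2aw).$$

Integrate over $[0,1]$ and average over the stationary law of the path. The left-hand side vanishes, the second moment being integrable by the proof of Property 4.

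Since $\bar R=s-\bar V$, the product $\bar V(a-\bar R-2aw)$ is a convex function of $\bar V$. By (10), the mean of $\bar V$ is $2/\delta+a(U-\delta)$, where $U$ now denotes the limit point. Jensen's inequality yields

$$\big(2/\delta+a(U-\delta)\big)(U-2w)\le1.$$

If $U\ge\delta$, the left-hand side would be at least $2(1-2\eta)>1$. ∎

### E. Failed Reservations

The next property bounds the overshoot above a threshold. The factor $\pi(b)$ is what makes the two terms of (1) add up.

**Property 7.** *Let $b>0$ and $0<q\le1$, and suppose that $p(v,y(t))\ge q$ for all $v\ge b$ and all $t$. Let $\delta/2\le\theta\le\eta$ and $0\le z\le1/2$, and put $f=qA(e^\theta-1)$. If*

$$(A-B)\theta+(1+2\eta)a\theta^2\le fz,\tag{13}$$

*then, for all $t$ and all $d\ge0$,*

$$\mathbb P(V(t)\ge b+d)\le C\,\pi(b)\exp\left(-\theta d+\tfrac12fz^2(1+z)\right).$$

*Proof.* See the Appendix. ∎

The constants $C$ below do not depend on $\Lambda$. Since $(1-3\eta)(1+6\eta)\ge1$, we have

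$$\pi(b_0)\le e^{-H-\Lambda/2}\qquad\text{in Case 1}.\tag{14}$$

Hence, in both cases, $\pi(b_0)\le C/\xi\le Ce^{-h}$ whenever $L\ge h$.

**Property 8.** *Suppose $L\ge h$. If $\Lambda$ is a large enough constant, then for all $k\le n$ and all $t$,*

$$x_k(y(t))\le\frac{\eta}{4\xi\,128^k}.\tag{15}$$

*Consequently $p(v,y(t))\ge q_k$ for all $v\ge b_k$.*

*Proof.* Inequality (15) implies $q_kx_k\le w_k$, which gives the consequence. We prove (15) by induction on $k$.

For $k=0$, it follows from (14) in Case 1. In Case 2, Property 5 gives $x_0\le\bar V/b_0\le4/\Lambda$, and $\xi$ is bounded.

Assume (15) for some $k<n$. We apply Property 7 with

$$b=b_k,\qquad q=q_k,\qquad\theta=4^k\delta,\qquad z=4\theta/q.$$

Since $q=64^k\xi\delta<1$, we have $a\theta^3\le q$. Thus $\theta\le a^{-1/3}\le\eta$, and also $z\le4/\xi\le1/2$.

Next, $qa\theta/2\le f\le2qa\theta$. So $fz\ge2a\theta^2$, which implies (13) because $A-B\le\eta a\delta$. Also $fz^2\le32a\theta^3/q\le32$. With $d=b_{k+1}-b_k$, we get

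$$x_{k+1}(y(t))\le\frac C\xi\,e^{-\Lambda2^k}.$$

For a large constant $\Lambda$, this implies (15) at rank $k+1$, whatever $k$. ∎

**Theorem 2.** *Assume (2) and Case 1 or Case 2. For each $\eta\in(0,1/12]$ there is a constant $\Lambda$ such that the following holds far enough along the sequence. For some capacity*

$$K\le(1+12\eta)\Phi+5\Lambda/\delta,$$

*the policy (8) achieves $U\le\delta$ and $F\le\varepsilon$ for all large $N$, from every initial state.*

*Proof.* We first choose $K$ so that $\mathbb P(V(t)\ge K)\le\varepsilon/4$ along every limiting path. If $L<h$, we are in Case 1, and $K=\lceil b_0\rceil$ works by (14).

Suppose $L\ge h$. By Property 8, all offers are refused when $V\ge b_n$. We apply Property 7 with

$$b=b_n,\qquad q=1,\qquad\theta=(1-6\eta)\theta_*,\qquad z=t_*.$$

After division by $a\theta$, the left-hand side of (13) is at most

$$(1-4\eta)\theta_*-(1-3\eta)\delta\ \text{ in Case 1},\qquad(1-4\eta)\theta_*+\eta\delta\ \text{ in Case 2}.$$

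Both quantities are at most $(1-3\eta)t_*$, the second because $\delta=o(\theta_*)$. As $f\ge A\theta\ge(1-3\eta)a\theta$, condition (13) holds.

Since $\theta_*\to0$, we also have $f(1+z)\le(1+\eta)a\theta$. Take

$$d=\frac\ell\theta+\frac{1+\eta}2\,at_*^2+\frac\Lambda\delta,\qquad K=\lceil b_n+d\rceil.$$

Then, for a large constant $\Lambda$,

$$\mathbb P(V(t)\ge K)\le Ce^{-h-\ell-\Lambda/2}\le\varepsilon/4.$$

The announced bound on $K$ follows from $b_n\le b_0+2\Lambda/\delta$ and $(1-6\eta)^{-1}\le1+12\eta$.

Finally, along every limiting path,

$$\mathbb E[R\,\mathbf 1_{\{V\ge K\}}]\le2a\,\mathbb P(V\ge K)+\mathbb E[R^0\mathbf 1_{\{R^0>2a\}}]\le a\big(\varepsilon/2+e^{-a/4}\big).$$

Since $L=o(a)$, every limit point of $F$ is strictly smaller than $\varepsilon$. Together with Property 6, this holds for every sequence of invariant measures, which proves the theorem. ∎

## V. System Performance

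### A. Optimal Capacity

**Theorem 3.** *Under (2), the ratio $K^*/(\Phi+1/\delta)$ stays bounded away from $0$ and $\infty$. If moreover $\delta\Phi\to\infty$, which holds when $a\delta^2\to\infty$, then $K^*\sim\Phi$.*

*Proof.* Every subsequence has a further subsequence in Case 1 or Case 2. In Case 1, $\delta\Phi\ge H\to\infty$. In Case 2, $\Phi=G+O(1/\delta)$. Theorems 1 and 2 give the first assertion, and the second follows by letting $\eta\to0$. ∎

**Corollary 1 (Three regimes).** *Assume (2).*

1. *If $L\le h$ or $L=o(a\delta^3)$, then $K^*\sim L/\delta$.*
2. *If $a\delta^2\to\infty$, $L\ge h$ and $a\delta^3L^2=o(h^3)$, then $K^*\sim\ln(a\delta^2)/\delta$.*
3. *If $a\delta^3=o(L)$ and $(1+h)^3=o(a\delta^3L^2)$, then $K^*\sim\frac32(aL^2)^{1/3}$.*

*Proof.* Apply Property 1 and Theorem 3. In the first regime, $G=(1+o(1))\ell/\delta$. In the second, $G=o(h/\delta)$. In the third, $1+h=o(L)$, so $\ell\sim L$ and $(1+h)/\delta=o(G)$. ∎

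In the first regime, no policy does better to first order than accepting every feasible request. The third regime contains, for example, $\delta=a^{-1/3}$ with $(\ln a)^{3/2}\ll L\ll a$. There the optimal capacity is negligible compared with both $a$ and $L/\delta$, the capacities needed with strict reservation and with none.

### B. Influence of the Traffic

We now fix the capacity and vary the traffic. Let $\delta^*$ be the infimum of the $\delta$ such that $K^*(a,\delta,\varepsilon)\le K$. Define $\varepsilon^*$ in the same way for a given $\delta$.

**Corollary 2 (Optimal loss).** *Let $a=K^\gamma$ and $\varepsilon=K^{-\kappa}$, with $\gamma,\kappa>0$ fixed. As $K\to\infty$,*

$$\delta^*=\begin{cases}\Theta(1/K)&\text{if }\gamma\le2,\\[2pt] (\min(\kappa,\gamma-2)+o(1))\,\ln K/K&\text{if }2<\gamma<3,\\[2pt] (\kappa+o(1))\,\ln K/K&\text{if }\gamma\ge3.\end{cases}$$

*Proof.* The capacity $K^*$ is nonincreasing in $\delta$. For $\gamma<3$, (3) gives $G=o(K)$.

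Let $\gamma>2$ and $\delta=\omega\ln K/K$ with $\omega>0$ fixed. Then $h\sim(\gamma-2)\ln K$. So $K^*/K\to\min(\kappa,\gamma-2)/\omega$ if $\gamma<3$. If $\gamma\ge3$, then $L=o(a\delta^3)$ and $K^*/K\to\kappa/\omega$.

Let $\gamma\le2$. Theorem 1 excludes $\delta=1/(40K)$. If $\delta=\omega_K/K\to0$ with $\omega_K\to\infty$, then $h\le2\ln\omega_K$, so $K^*=o(K)$. As $\omega_K$ may grow arbitrarily slowly, $\delta^*=O(1/K)$. ∎

Under strict reservation, the loss tends to $1$ for every $\gamma>1$. Overbooking keeps the light-traffic order $1/K$ of [1] up to $a=K^2$. Between $K^2$ and $K^3$, the best reliability changes abruptly with the allowed loss.

**Corollary 3 (Optimal reliability).** *Let $a=K^\gamma$ with $2<\gamma<3$, and let $\delta=\omega\ln K/K$ with $\omega>0$ fixed. As $K\to\infty$,*

$$\ln\frac1{\varepsilon^*}\sim\begin{cases}\omega\ln K&\text{if }\omega<\gamma-2,\\[4pt]\left[\dfrac23\left(1-\dfrac{\gamma-2}\omega\right)\right]^{3/2}K^{(3-\gamma)/2}&\text{if }\omega>\gamma-2.\end{cases}$$

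*Proof.* If $L=\kappa\ln K$, then $K^*/K\to\min(\kappa,\gamma-2)/\omega$. If $L=\kappa K^{(3-\gamma)/2}$, then $K^*/K\to(\gamma-2)/\omega+\frac32\kappa^{2/3}$. Since $K^*$ is nondecreasing in $L$, it suffices to find the value of $\kappa$ at which the relevant limit crosses $1$. ∎

## VI. Conclusion and Future Work

In the homogeneous model with exponential trips, the linear capacity required by strict reservation is the price of excluding failures altogether. When rare failures are allowed, Theorem 3 gives the capacity needed by the best admission policy. A rule based only on the numbers of cars present at the stations attains it.

Several questions remain. When $\delta\Phi$ stays bounded, we obtain the order $1/\delta$ but not the constant. The range where $\ln(1/\varepsilon)$ is proportional to $a$ is not covered. Both bounds use exponential trips, under which a refusal starts to reduce arrivals at once, and we expect other exponents when short trips are rare. Finally, an operator who can redirect drivers or relocate cars lies outside the scope of our lower bound.

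## Appendix: Proof of Property 7

It suffices to bound $V(0)$. We decompose according to the last time at which $V$ crosses the level $b$.

*Growth above the threshold.* For $t\ge0$, count the offers that end in $(-t,0]$, leaving out those made after $-t$ with a mark at most $q$. The offers made before $-t$ contribute a mean of $m(-t)(1-e^{-t})$. The count is therefore Poisson with mean

$$(1-q)\int_{-t}^0m(u)\,du+q\,m(-t)(1-e^{-t})\le A\big(t-q\psi(t)\big),$$

where $\psi(t)=t-1+e^{-t}$.

Let $X(t)$ be this count minus the number of thinned pick-ups in $(-t,0]$. If $V\ge b$ throughout $[-t,0]$, the offers left out are refused and every pick-up finds a car. In that case,

$$V(0)\le V(-t)+X(t).\tag{16}$$

Since $A,B\le a$ and $2(\cosh\theta-1)\le(1+\eta)\theta^2$, condition (13) gives

$$\ln\mathbb Ee^{\theta X(t)}\le\big(A(e^\theta-1)+B(e^{-\theta}-1)\big)t-f\psi(t)\le-\eta a\theta^2t+f\,\big(zt-\psi(t)\big).$$

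The maximum of $zt-\psi(t)$ over $t\ge0$ is

$$z+(1-z)\ln(1-z)=\sum_{i\ge2}\frac{z^i}{i(i-1)}\le\frac{z^2(1+z)}2.$$

Therefore

$$\mathbb Ee^{\theta X(t)}\le\exp\left(-\eta a\theta^2t+\tfrac12fz^2(1+z)\right).\tag{17}$$

In particular, $X(t)\to-\infty$ in probability. As $\bar V\le s$, (16) shows that almost surely $V$ does not stay at or above $b$ on all of $(-\infty,0]$. On $\{V(0)\ge b\}$, there is thus a last time $\tau\le0$ at which $V$ jumps from below $b$ into $[b,b+1)$.

*Locating the crossing.* Put $\Delta=1/(a\theta^2)$ and $I_j=[-(j+1)\Delta,-j\Delta]$ for $j\ge0$. In Case 1, let $\tau_j$ be the first time in $I_j$ at which $Q\ge b$, with $\tau_j=\infty$ if there is none. In Case 2, let $\tau_j$ be the left endpoint of $I_j$. When $\tau_j<\infty$, put

$$Z_j=\sup_{\tau_j\le u\le-j\Delta}W(u,-j\Delta).$$

If $\tau\in I_j$, then $\tau_j\le\tau$, because $V\le Q$ in Case 1. Hence $V(-j\Delta)\le b+1+Z_j$. By (16),

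$$\{V(0)\ge b+d\}\subset\bigcup_{j\ge0}\big\{\tau_j<\infty,\ Z_j+X(j\Delta)\ge d-1\big\}.\tag{18}$$

The pair $(\tau_j,Z_j)$ depends only on the offers that end by time $-j\Delta$, and on the pick-ups and added points up to that time. It is thus independent of $X(j\Delta)$.

*Estimates on one interval.* We have $|A-B|\le a\delta\le2a\theta$. Over a time at most $\Delta$, the walk $W$ therefore has a mean of absolute value at most $2/\theta$ and a variance at most $2/\theta^2$.

By the strong Markov property and time reversal, given $\tau_j<\infty$, the variable $Z_j$ is stochastically dominated by $\sup_{0\le u\le\Delta}W(0,u)$. Apply Doob's $L^2$ inequality to the submartingale $\exp\big(\frac\theta2(W(0,u)-(A-B)u)\big)$. This gives

$$\mathbb E\big[e^{\theta Z_j}\mid\tau_j<\infty\big]\le4e^2\exp\big(2a\Delta(\cosh\theta-1)\big)\le4e^4.$$

In Case 1, given $\tau_j<\infty$, Chebyshev's inequality shows that $Q(-j\Delta)\ge b-4/\theta$ with probability at least $1/2$. Since $\theta\ge\delta/2$,

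$$\mathbb P(\tau_j<\infty)\le2\pi(b-4/\theta)\le2e^8\pi(b).$$

This bound is trivial in Case 2.

*Summation.* Apply the exponential Markov inequality to each event in (18). With independence, (17) and $a\theta^2\Delta=1$, we obtain

$$\mathbb P(V(0)\ge b+d)\le8e^{13}\,\pi(b)\exp\left(-\theta d+\tfrac12fz^2(1+z)\right)\sum_{j\ge0}e^{-\eta j}.$$

The series is finite and depends only on $\eta$. ∎
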